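# COMPARISON OF MULTIPOINT SOLVERS ON LARGE RANDOM SYSTEMS: UNIVERSAL ERRORS, RADII AND RANKINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which of two solvers performs better can depend on the test equation. We study this dependence for large random polynomial systems of fixed degree whose nonlinear coefficients, after normalization at the solution, are independent, centered and subgaussian, with one variance for each degree. We treat all constant-coefficient multipoint solvers of Newton type built from function values, Jacobian products and linear solves. Each has an exact radius $R$, determined by the solver and the variances alone and computable for rational data. From a starting point chosen independently of the system at distance $r<R$, the solver converges with probability tending to one, and its errors tend to numbers given by a finite recursion. For $r>R$ it meets, within a bounded number of steps, a matrix whose inverse blows up with the dimension. As an application, we rank a two-weight family of sixth order solvers near the solution. The ranking does not depend on the distribution of the coefficients.

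**Key words:** *multipoint solvers, sixth order methods, radius of convergence, random polynomial systems, universality.*

**2010 Mathematical Subject Classification:** *65H10, 65J15, 60B20, 65Y20*

## 1. Introduction.

We compare iterative solvers for a system
$$F(x)=0,$$
where $F:\mathbb R^d\to\mathbb R^d$ has a simple zero $x_*$ and $d$ is large. The leading example is the family
$$\begin{aligned} y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-A(V_n)F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-D(V_n)F'(x_n)^{-1}F(z_n),\end{aligned}\tag{1}$$
where $V_n=B_n^{-1}F'(x_n)$ and $B_n=F'(x_n)+F'(y_n)$. The weights are real rational functions with only real poles, and
$$\begin{aligned}A(\tfrac12+h)&=1+3h+12h^2+(48+\theta)h^3+O(h^4),\\ D(\tfrac12+h)&=1+6h+(24+\mu)h^2+O(h^3).\end{aligned}\tag{2}$$
These solvers have order six. The choice $D(V)=6V-2$, for which $\mu=-24$, is the method of [1]. The choice
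$$A_J(V)=\frac{3-2V}{6-8V},\qquad D_J(V)=\frac{2V}{3-4V},$$
for which $\theta=\mu=0$, is Jarratt's step [11] followed by the correction of [9].

Argyros and George [2] obtained a convergence ball for the method of [1] from conditions on $F'$ alone. They asked whether numerical comparisons survive a change of example, and how to tell in advance which solver has the larger radius and the smaller errors. Sufficient conditions cannot decide this. Even a sharp worst-case radius, such as that of Newton's method [17], describes only the worst equation.

Without a restriction on the examples, comparisons do not survive. For $f(s)=s-s^2-bs^4$ and $\mu=-24$, formula (18) below gives
$$x_1=\tfrac{14}{81}(\theta-27-3b)x_0^6+O(x_0^7).$$
Any prescribed $\theta$ therefore beats all the others for a suitable $b$.

We show that the answer changes for large random systems satisfying the conditions $(\mathcal A)$ of Section 2. The variances of the coefficients serve as the common set of criteria. They determine the limiting errors of every solver in our class (Theorem 1), its exact radius of well-conditioned convergence (Theorem 2), and its error constant (Theorem 3). Gaussian coefficients and random signs, for instance, give the same answers. When quadratic terms are present and the start is close to $x_*$, the best parameters in (2) are $\theta=\mu=0$.

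The closest earlier results come from high-dimensional optimization. Predictable behaviour is known for first order methods on random least squares problems [15] and on Gaussian random functions [5]. Independence of the distribution is known for message passing and other first order methods [4, 10]. Celentano, Cheng, Pananjady and Verchand [8] allow strongly convex–concave saddle point updates with a Gaussian data matrix, and also use a Hilbert space limit. Montanari and Subag [14] study gradient and Hessian descent for Gaussian systems on a sphere, with covariances of the form used here. These works do not cover (1), which inverts nonsymmetric combinations of Jacobians at points that depend on the same, possibly non-Gaussian, coefficients.

Expansions in trees go back to Butcher [7], and orthogonal tree expansions of first order iterations appear in [12]. Our main tool is an isometry estimate for adaptively chosen tensors, which replaces Gaussian conditioning [6]. It rests on the rectangle property of communication protocols [13].

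Section 2 contains the analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Local convergence.

We first define the functions and the radius used in the analysis. Fix $P\ge2$ and numbers $a_2,\dots,a_P\ge0$, not all zero, and put $a_p=0$ for $p>P$. Let
$$\xi(t)=\sum_p a_pt^p,$$
and let $r_*>0$ solve $\xi'(r_*^2)=1$. For a real Hilbert space $E$ put
$$T(E)=\bigoplus_{p=2}^PE^{\otimes p},\qquad \varphi(x)=\bigoplus_{p=2}^P\sqrt{a_p}\,x^{\otimes p}.$$
With $t=\langle x,y\rangle$ we have
$$\begin{gathered}\langle\varphi(x),\varphi(y)\rangle=\xi(t),\qquad \langle\varphi'(x)u,\varphi(y)\rangle=\xi'(t)\langle u,y\rangle,\\ \langle\varphi'(x)u,\varphi'(y)v\rangle=\xi'(t)\langle u,v\rangle+\xi''(t)\langle u,y\rangle\langle x,v\rangle.\end{gathered}\tag{3}$$

We normalize $x_*=0$ and $F'(x_*)=I$. This does not affect the errors of (1). A *program* starts from $v_0=x_0$ and appends finitely many vectors to the list $v_0,v_1,\dots$, using the following instructions with fixed real coefficients:

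- (I1) $v=\sum c_iv_i$;
- (I2) $v=F(v_j)$ or $v=F'(v_i)v_j$;
- (I3) $v=J^{-1}v_j$, where $J=\sum c_iF'(v_i)$ and $\sum c_i=1$.

A *solver* is an iteration $x_{n+1}=\Gamma(x_n)$, where $\Gamma$ is a program that inverts $F'(x_n)$ in one of its instructions and returns $0$ when $F$ is the identity. Finitely many steps of a solver again form a program. The methods (1) are solvers, by partial fractions and the identity $(V_n-t)^{-1}=(F'(x_n)-tB_n)^{-1}B_n$ for $t\ne\frac12$.

If $F(x)=x-W\varphi(x)$ with $W$ linear, induction gives
$$v_j=\alpha_jx_0+Wg_j.\tag{4}$$
Here $g_j$ is a linear combination of tensors $\varphi(v_i)$ and $\varphi'(v_i)v_l$ with $i,l\le j$. Its coefficients and $\alpha_j$ depend only on the program. The vector $v_j$ occurs in $g_j$ only in case (I3).

**Lemma 1.** *Let $F(x)=x-G(x)$, where $G(0)=0$ and $\|G'(x)\|\le\Lambda\|x\|$ for $\|x\|\le1$. There is $\delta>0$, computable from $\Lambda$ and the solver, such that for $\|x\|\le\delta$ all inverted operators satisfy $\|I-J\|\le\frac12$, and $\|\Gamma(x)\|\le\frac12\|x\|$. Also, $\Gamma(x)=O(\|x\|^2)$.*

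**Proof.** By induction and the Neumann series, each listed vector equals its value for $G=0$ plus $O(\|x\|^2)$, with explicit constants. For $G=0$ the output is $0$. □

Next we define a deterministic *model*. Consider the finite ordered rooted trees in which each vertex has either no children or between $2$ and $P$ children. Let $H$ be the Hilbert space having these trees as an orthonormal basis. The *degree* $|\tau|$ of a tree is its number of leaves, and $e$ is the one-vertex tree. Joining $\tau_1,\dots,\tau_p$ to a new root defines an isometry
$$S:T(H)\to e^\perp,\qquad S(\tau_1\otimes\dots\otimes\tau_p)=[\tau_1,\dots,\tau_p].$$
The model is the equation $x-S\varphi(x)=0$ with starting point $re$. Bars denote its vectors.

Suppose that $\bar v_0,\dots,\bar v_m$ have been formed and the next instruction is (I3), with right-hand side $\bar b$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(\bar v_0,\dots,\bar v_m)$. Put $\bar\Phi=\sum c_i\varphi'(\bar v_i)$, $\bar M=S\bar\Phi$, $K=\Pi\bar M|_{\mathcal V}$, and
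$$\begin{aligned}\sigma^2&=\sum_{i,j}c_ic_j\xi'(\langle\bar v_i,\bar v_j\rangle)=\sum_ppa_p\Big\|\sum_ic_i\bar v_i^{\otimes(p-1)}\Big\|^2,\\ Q(h)&=\sum_{i,j}c_ic_j\xi''(\langle\bar v_i,\bar v_j\rangle)\langle\bar v_i,h\rangle\langle\bar v_j,h\rangle,\end{aligned}\tag{5}$$
with $\sigma\ge0$. We call the instruction *regular* if $\sigma<1$.

**Lemma 2.** *The spectral radius of $K$ is at most $\sigma$, and*
$$\Pi\bar M=K\Pi,\qquad\|\bar Mh\|^2=\sigma^2\|h\|^2+Q(\Pi h).\tag{6}$$
*If $\sigma<1$, then $I-\bar M$ is invertible, and $\bar u=(I-\bar M)^{-1}\bar b$ satisfies*
$$\Pi\bar u=(I-K)^{-1}\bar b,\qquad\|\bar u\|^2=\frac{2\langle\Pi\bar u,\bar b\rangle-\|\bar b\|^2+Q(\Pi\bar u)}{1-\sigma^2}.\tag{7}$$

**Proof.** By (4),
$$\langle\bar v_j,\bar Mh\rangle=\langle\bar g_j,\bar\Phi h\rangle.\tag{8}$$
By (3), this is a linear combination of the numbers $\langle\bar v_l,h\rangle$, with coefficients that are polynomials in the inner products of listed vectors. This gives the first identity in (6). The second follows directly from (3).

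Thus $\mathcal V^\perp$ is invariant, and $\bar M$ has norm $\sigma$ on it. After complexification, suppose that $Kh=\lambda h$ with $h\ne0$ and $|\lambda|>\sigma$. Then $(\bar M-\lambda)h\in\mathcal V^\perp$, so it equals $(\bar M-\lambda)h'$ for some $h'\in\mathcal V^\perp$. Hence $h-h'$ is an eigenvector of $\bar M$ with nonzero eigenvalue. This is impossible, because $\bar M$ strictly raises the least degree occurring in a vector.

If $\sigma<1$, then $I-\bar M$ is invertible on $\mathcal V^\perp$ and on $H/\mathcal V^\perp$, hence on $H$. Applying (6) to $\bar M\bar u=\bar u-\bar b$ gives (7). □

Formulas (3), (4), (7) and (8) form a finite recursion. Up to the first irregular instruction, they give all inner products from $r^2$ and the $a_p$ by arithmetic operations and comparisons.

For a solver, put $e_n(r)=\|\bar x_n\|$ and define
$$R_n=\sup\{r:\text{the first $n$ steps are regular and }e_n(r)<r_*\},\qquad R=\inf_nR_n.\tag{9}$$
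We say that the solver has *order* $k\ge2$ if $\Gamma(x)=O(\|x\|^k)$ in the model. For a $d\times d$ matrix put $\kappa(J)=d^{-1/2}\|J^{-1}\|_{\rm F}$, using the Frobenius norm, with $\kappa(J)=\infty$ if $J$ is singular.

The conditions $(\mathcal A)$ are as follows.

$(\mathcal A_1)$ $F(x)=x-W\varphi(x)$ on $\mathbb R^d$, where the rows of $W$ are $d^{-1/2}w_i^T$. That is,
$$F_i(x)=x_i-\sum_{p=2}^P\sqrt{\frac{a_p}d}\sum_{j_1,\dots,j_p}w_{i;j_1\dots j_p}x_{j_1}\cdots x_{j_p}.$$

$(\mathcal A_2)$ The coefficients $w$ are independent, with $\mathbb Ew=0$, $\mathbb Ew^2=1$ and $\mathbb E\exp(w^2/K_0^2)\le2$. Their distributions may differ.

$(\mathcal A_3)$ The starting point $x_0$ is any nonrandom vector of norm $r>0$.

$(\mathcal A_4)$ The program or solver, $\xi$, $K_0$ and $r$ are fixed as $d\to\infty$.

We write "w.h.p." for "with probability tending to one". The constants $c,C>0$ do not depend on $d$ and may change from line to line.

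**Theorem 1.** *Under the conditions $(\mathcal A)$, the following hold for every program.*

*(a) If all its instructions (I3) are regular in the model, then w.h.p. the program is well defined, every inverted matrix has $\kappa(J)\le C$, and*
$$|\langle v_i,v_j\rangle-\langle\bar v_i,\bar v_j\rangle|\le d^{-c}\quad\text{for all }i,j.$$

*(b) Otherwise, the matrix $J$ of the first irregular instruction satisfies $\kappa(J)\to\infty$ in probability.*

**Proof.** *Step 1: standard estimates.* For a fixed vector $b$, a fixed matrix $Y$ and $t\ge1$, the subgaussian Hoeffding inequality [18, Theorem 2.6.3] and the Hanson–Wright inequality [16, Theorem 1.1] give
$$\begin{aligned}\mathbb P(|\langle w_i,b\rangle|>t\|b\|)&\le2\exp(-ct^2),\\ \mathbb P(|w_i^TYw_i-\operatorname{tr}Y|>t\|Y\|_{\rm F})&\le2\exp(-ct).\end{aligned}\tag{10}$$
The first bound also holds for linear forms in all the coefficients. So for fixed unit vectors, $|\langle u_0,W(u_1\otimes\dots\otimes u_p)\rangle|$ exceeds $t$ with probability at most $2\exp(-cdt^2)$. The supremum of this multilinear form is at most twice its maximum over a $\frac1{2p+2}$-net of the sphere, and there is such a net with at most $(4p+5)^d$ points. A union bound shows that w.h.p.
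$$\|W(u_1\otimes\dots\otimes u_p)\|\le C\|u_1\|\cdots\|u_p\|\quad\text{for all }u_1,\dots,u_p.\tag{11}$$
On this event, $W\varphi$ and $W\varphi'$ are bounded and Lipschitz on bounded sets, and Lemma 1 applies, all with constants independent of $d$.

*Step 2: isometry on adaptively chosen tensors.* Put $\ell=\lceil\log d\rceil$ and $\eta=\exp(-\ell^3)$. Let $\operatorname{rd}$ round each coordinate to a nearest point of $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. A *transcript* $\mathcal T$ is a list of $m\le C\ell^2$ answers $\operatorname{rd}(Wg)$, where each submitted tensor $g$ is a function of the previous answers.

Let $\mathcal X\subset T(\mathbb R^d)$ be a subspace determined by $\mathcal T$, of dimension at most $C\ell^2$. We claim that, with probability at least $1-C\ell^{14}d^{-1/3}$, all $g,g'\in\mathcal X$ satisfy
$$|\langle Wg,Wg'\rangle-\langle g,g'\rangle|\le d^{-1/3}\|g\|\|g'\|,\qquad|\langle x_0,Wg\rangle|\le rd^{-1/3}\|g\|.\tag{12}$$

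A value of $\mathcal T$ determines all the submitted tensors, and the $i$th coordinates of the answers then involve only $w_i$. Hence the event that $\mathcal T$ takes this value has the form $\{w_1\in C_1,\dots,w_d\in C_d\}$. In particular, the rows are conditionally independent given $\mathcal T$. Let $\pi_i(\mathcal T)$ be the probability of the set $C_i$ under the law of $w_i$.

When the other rows are fixed, $\mathcal T$ is determined by the $i$th coordinates of the answers. It then takes at most $L=(3\eta^{-2})^m$ values, each with probability $\pi_i$. Therefore
$$\mathbb E\,\pi_i(\mathcal T)^{-1}\le L,\qquad q:=2+\log L\le C\ell^5.$$

Let $Z_i$ be a centered function of $w_i$ with values in a Euclidean space, such that $\|\langle Z_i,Y\rangle\|_{L^q}\le qb_i$ for every fixed unit $Y$. If the unit vector $Y$ is instead determined by $\mathcal T$, Hölder's inequality gives
$$\mathbb E[\langle Z_i,Y\rangle^2\mid\mathcal T]\le q^2b_i^2\pi_i^{-2/q}.$$
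By Jensen's inequality, the expectation of the right side is at most $q^2b_i^2L^{2/q}\le8q^2b_i^2$.

Put $\hat Z_i=\mathbb E[Z_i\mid\mathcal T]$. Taking $Y$ parallel to $\hat Z_i$ gives $\mathbb E\|\hat Z_i\|^2\le8q^2b_i^2$. For $i\ne j$, conditional independence gives
$$\mathbb E\langle\hat Z_i,\hat Z_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0.$$
Consequently, for every unit $Y$ determined by $\mathcal T$,
$$\mathbb E\Big\langle\sum_iZ_i,Y\Big\rangle^2\le\mathbb E\Big\|\sum_i\hat Z_i\Big\|^2+\sum_i\mathbb E\operatorname{Var}(\langle Z_i,Y\rangle\mid\mathcal T)\le16q^2\sum_ib_i^2.$$

Apply this to $Z_i=(w_iw_i^T-I)/d$ with $Y=g(g')^T$, and to $Z_i=(x_0)_iw_i/(r\sqrt d)$ with $Y=g$. In both cases (10) allows $\sum b_i^2\le C/d$. Summing over $g,g'$ in an orthonormal basis of $\mathcal X$ gives a total second moment of at most $C\ell^{14}/d$. Markov's inequality proves (12).

*Step 3: the induction.* Write $X\approx Y$ if $\|X-Y\|\le d^{-c}$ w.h.p. Call a quantity *negligible* if its norm is at most $\exp(-c\ell^2)$ w.h.p. The estimates below hold w.h.p. We prove two assertions along the program:

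- $\langle v_i,v_j\rangle\approx\langle\bar v_i,\bar v_j\rangle$ for all listed vectors;
- some transcript determines vectors $\tilde v_j$ for which $v_j-\tilde v_j$ is negligible.

Both hold for $v_0$, and (I1) preserves them. Let $\tilde g_j$ be the tensor in (4) formed from the $\tilde v_i$. By (11), $Wg_j-W\tilde g_j$ is negligible.

In (I2), the new vector is $v_j-Wg$ with $g=\varphi(v_j)$ or $g=\varphi'(v_i)v_j$. Submit the corresponding $\tilde g$ and take $\tilde v_j-\operatorname{rd}(W\tilde g)$ as the approximation. By (4) and (12), all pairs in the extended list satisfy
$$\langle v_i,v_l\rangle\approx\alpha_i\alpha_lr^2+\langle g_i,g_l\rangle.$$
The right side is a polynomial in the earlier inner products, and the same formula is exact in the model. Both assertions follow.

*Step 4: a regular instruction (I3).* Let $b=v_j$ be the right-hand side. Put $\Phi=\sum c_i\varphi'(\tilde v_i)$ and $M=W\Phi$. Then $\|\Phi\|,\|M\|\le C$, and $J-(I-M)$ is negligible.

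There is a linear isometry $\iota:\mathcal V\to\mathbb R^d$ with $\iota\bar v_i\approx v_i$ for all $i$. Indeed, choose a basis among the $\bar v_i$, let $\iota_0$ send it to the corresponding $v_i$, and put $\iota=\iota_0(\iota_0^*\iota_0)^{-1/2}$. For the remaining indices, $\|v_i-\iota_0\bar v_i\|^2$ is a linear function of the inner products that vanishes in the model.

Let $h_0$ be either $\tilde v_j$ or a Gaussian vector $\zeta\sim N(0,I/d)$ independent of $W$. In the second case, Step 2 is applied conditionally on $\zeta$. Extend the transcript by
$$h_{\nu+1}=\operatorname{rd}(W\Phi h_\nu),\qquad0\le\nu<\ell^2.$$
Since $\|h_\nu\|\le C^{\nu+1}$, all coordinates stay within the rounding range. Hence $\|h_{\nu+1}-Mh_\nu\|\le\eta\sqrt d$ and $\|h_\nu-M^\nu h_0\|\le\sqrt\eta$.

Apply (12) to the span of all $\tilde g_i$ and $\Phi h_\nu$. Uniformly for $h$ in the span of the $h_\nu$,
$$\langle v_i,Mh\rangle=\langle\tilde g_i,\Phi h\rangle+O(d^{-c}\|h\|),\qquad\|Mh\|^2=\|\Phi h\|^2+O(d^{-c}\|h\|^2).$$
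Expand the right sides by (3), and use $\langle\tilde v_l,h\rangle=\langle\bar v_l,\iota^*h\rangle+O(d^{-c}\|h\|)$. Comparison with (8) and (5) yields
$$\begin{aligned}\iota^*Mh&=K\iota^*h+O(d^{-c}\|h\|),\\ \|Mh\|^2&=\sigma^2\|h\|^2+Q(\iota^*h)+O(d^{-c}\|h\|^2).\end{aligned}\tag{13}$$

Fix $\sigma<\chi_0<\chi<1$. By Lemma 2, there is a norm $|\cdot|$ on $\mathcal V$ in which $K$ has norm at most $\chi_0$. Put $\|h\|_*=|\iota^*h|+\gamma\|h\|$. For a small fixed $\gamma>0$ and large $d$, (13) gives
$$\|Mh\|_*\le(\chi_0+C\gamma)|\iota^*h|+(\gamma\chi_0+Cd^{-c})\|h\|\le\chi\|h\|_*.$$
The rounding errors are much smaller than $\chi^{\ell^2}$, so
$$\|h_\nu\|+\|M^\nu h_0\|\le C\chi^\nu,\qquad0\le\nu\le\ell^2.\tag{14}$$

For a fixed matrix $Y$ we have $\mathbb E\|Y\zeta\|^2=\|Y\|_{\rm F}^2/d$ and $\mathbb E\|Y\zeta\|^4\le3\|Y\|_{\rm F}^4/d^2$. The Paley–Zygmund inequality therefore gives, for every $Y$ independent of $\zeta$,
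$$\mathbb P(\|Y\|_{\rm F}>t\sqrt{2d})\le12\,\mathbb P(\|Y\zeta\|>t).\tag{15}$$
The matrix $M$ is independent of $\zeta$. By (14) and (15), $\|M^\nu\|\le\frac12$ when $\nu$ is a large fixed multiple of $\ell$. Thus $I-M$ is invertible, and its inverse has norm at most $2\sum_{s<\nu}\|M\|^s\le d^C$. It follows that $J$ is invertible and $\|J^{-1}\|\le2d^C$.

The vector $\tilde u=\sum_{\nu<\ell^2}h_\nu$ is bounded, and $J\tilde u-h_0$ is negligible by (14). Hence $J^{-1}h_0-\tilde u$ is negligible. For $h_0=\zeta$, this and (15) give $\kappa(J)\le C$. For $h_0=\tilde v_j$, it shows that $\tilde u$ is the required approximation of $u=J^{-1}b$.

Finally, apply (13) to this $\tilde u$, using $M\tilde u\approx u-b$:
$$(I-K)\iota^*u\approx\bar b,\qquad(1-\sigma^2)\|u\|^2\approx2\langle u,b\rangle-\|b\|^2+Q(\iota^*u).$$
By (7), $\iota^*u\approx\Pi\bar u$ and $\|u\|^2\approx\|\bar u\|^2$. This completes the induction and proves (a).

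*Step 5: the first irregular instruction.* Now $\sigma\ge1$, with $\Phi$ and $M$ defined as in Step 4. We use the row-deletion argument of random matrix theory (see [3]). Write the rows of $I-M$ as column vectors $f_i=\varepsilon_i-m_i$, where $\varepsilon_i$ is the $i$th coordinate vector and $m_i=\Phi^Tw_i/\sqrt d$. Fix $\lambda>0$ and put
$$\Omega=\Big(\lambda I+\sum_jf_jf_j^T\Big)^{-1},\qquad \omega=\frac{\operatorname{tr}\Omega}d,\qquad s=1+\sigma^2\omega.$$
Define $\Omega_i$ in the same way with the term $j=i$ omitted, and put $t_i=(\Omega_i)_{ii}$.

Given the other rows, the pair $(\Phi,\Omega_i)$ takes at most $L\le\exp(C\ell^5)$ values. Apply (10) with $t=d^{1/4}$ to each value having $\|\Phi\|\le C$. A union bound gives, uniformly in $i$,
$$m_i^T\Omega_i\varepsilon_i\approx0,\qquad m_i^T\Omega_im_i\approx d^{-1}\operatorname{tr}(\Omega_i\Phi^T\Phi)\approx\sigma^2\omega.$$
For the last relation we used $|\operatorname{tr}\Omega_i-\operatorname{tr}\Omega|\le1/\lambda$. We also used (3), by which $\Phi^T\Phi$ is $(\sigma^2+O(d^{-c}))I$ plus a matrix of bounded rank and norm.

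The Sherman–Morrison formula now gives
$$1-f_i^T\Omega f_i\approx\frac1{s+t_i},\qquad\Omega_{ii}\approx t_i-\frac{t_i^2}{s+t_i}=s-\frac{s^2}{s+t_i}.$$
The averages of the left sides over $i$ are $\lambda\omega$ and $\omega$. Hence
$$\lambda\omega(1+\sigma^2\omega)^2\approx1+(\sigma^2-1)\omega\ge1.$$
For a sufficiently small fixed $\lambda$, this forces $\omega$ to exceed any prescribed bound w.h.p. Since $\kappa(J)^2\ge d^{-1}\operatorname{tr}(\lambda I+J^TJ)^{-1}\approx\omega$, assertion (b) follows. □

**Theorem 2.** *Let a solver have order $k$, and let $\delta$ be as in Lemma 1 for the model. Under the conditions $(\mathcal A)$, the following hold.*

*(a) For every $n\ge0$,*
$$(\delta/r_*)^{1/k^n}R_n\le R\le R_n.$$
*If the $a_p$ and the coefficients of the solver are rational, then $R$ can be computed to any accuracy.*

*(b) If $r<R$, then w.h.p. the whole sequence $\{x_n\}$ is defined and converges to $x_*$. For each fixed $n$, the matrices inverted in the first $n$ steps have $\kappa(J)\le C$ w.h.p., and*
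$$\|x_n-x_*\|\to e_n(r)\ \text{ in probability},\qquad e_n(r)\le r_*(r/R)^{k^n}.$$

*(c) If $r>R$, there is an instruction, not depending on $d$, whose matrix satisfies $\kappa(J)\to\infty$ in probability.*

**Proof.** For $0<t\le1$ define a contraction of $H$ by $U_t\tau=t^{|\tau|}\tau$. Degrees add under $S$, so in the model
$$F(U_tx)=U_tF(x),\qquad F'(U_tx)U_t=U_tF'(x).$$
By (5), replacing each $\bar v_i$ by $U_t\bar v_i$ does not increase $\sigma$. By induction, a program that is regular at $r$ is therefore regular at $tr$, and its vectors there are $U_t\bar v_i$.

In particular, $\|U_t\bar x_n\|=e_n(tr)=O(t^{k^n})$ as $t\to0$. So $\bar x_n$ contains only trees of degree at least $k^n$, and $e_n(tr)\le t^{k^n}e_n(r)$. It follows that for every $r<R_n$ the first $n$ steps are regular and
$$e_n(r)\le r_*(r/R_n)^{k^n}.\tag{16}$$

We have $\sigma\le\|I-J\|$ by (6), so every step started in the ball of radius $\delta$ is regular. In particular, $\delta<r_*$. If $r<(\delta/r_*)^{1/k^n}R_n$, then (16) gives $e_n(r)<\delta$. By Lemma 1, all later steps are regular, and so $r\le R$. This proves the inequalities in (a). For rational data, the finite recursion decides the condition in (9) for every rational $r^2$. Thus $R_n$ can be found by bisection.

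If $r<R$, all steps are regular, and Theorem 1(a) with (16) gives the assertions of (b) for fixed $n$. For a large fixed $n$, the iterate $x_n$ lies w.h.p. in the ball given by Lemma 1 and (11). The whole sequence then converges.

If $r>R$, then $r>R_n$ for some $n$. Either one of the first $n$ steps is irregular, or $e_n(r)\ge r_*$. In the latter case, step $n+1$ inverts $F'(\bar x_n)$, for which $\sigma^2=\xi'(e_n(r)^2)\ge1$. Theorem 1(b) applies. □

For a solver of order $k$, define the *error constant* $\beta=\lim_{r\to0}e_1(r)/r^k$. The next proof shows that this limit exists.

**Theorem 3.** *Suppose that the conditions $(\mathcal A)$ hold.*

*(a) Let two solvers of order $k$ have error constants $\beta<\beta'$. There is $r_0>0$ such that $e_n(r)<e_n'(r)$ for all $r<r_0$ and all $n\ge1$. For each such $r$ and $n$, the first solver has the smaller $n$th error w.h.p.*

*(b) The solver (1)–(2) has order six, and*
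$$\beta^2=\Big[a_2^3\Big(1+\frac{\theta^2}{54^2}\Big)+\frac{a_2a_3}3+\frac{a_4}{81}\Big]\Big[a_2^2\Big(2+\frac{\mu^2}{18^2}\Big)+\frac{a_3}3\Big].\tag{17}$$
*If $a_2>0$, then $\beta$ is strictly increasing in $|\theta|$ and in $|\mu|$.*

**Proof.** (a) Let $\tau(x)$ be obtained by placing $x$ at every leaf of $\tau$ and applying $S$ at the other vertices, so that $\tau(e)=\tau$. Expanding the inverses in Neumann series gives
$$\Gamma(x)=\Gamma_k(x)+O(\|x\|^{k+1}),\qquad\Gamma_k(x)=\sum_{|\tau|=k}b_\tau\tau(x).$$
Terms of lower degree are absent because the solver has order $k$ and the trees are linearly independent. Thus $\beta^2=\sum b_\tau^2$.

Let $u$ be a unit vector supported on trees of a single degree. The vectors $\tau(u)$ are orthonormal, by induction on the trees. Indeed, $u\perp\tau(u)$ for $\tau\ne e$ because the degrees differ, and the other inner products vanish or factor over the children of the root. Hence $\|\Gamma_k(u)\|=\beta$.

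The component of $\bar x_n$ of degree $k^n$ is $\lim_{t\to0}t^{-k^n}U_t\bar x_n$, which is the $n$th iterate of $\Gamma_k$ at $re$. Its norm is
$$l_n=\beta^{(k^n-1)/(k-1)}r^{k^n}.$$
Therefore $e_n\ge l_n$, and $e_n=l_n+o(r^{k^n})$ as $r\to0$ for fixed $n$. The same holds for the second solver.

Put $t_n=e_n/l_n'$. As $r\to0$, we have $t_n\to(\beta/\beta')^{(k^n-1)/(k-1)}$. For small $r$ we also have $e_{n+1}\le Ce_n^k$ for all $n$, so $t_{n+1}\le(C/\beta')t_n^k$. Choose first $m$ and then $r_0$ so that, for $r<r_0$,
$$t_1,\dots,t_m<1,\qquad(C/\beta')t_m^{k-1}<1.$$
Then $t_n<1$ for every $n\ge1$, and $e_n<l_n'\le e_n'$. Theorem 2(b) gives the last assertion.

(b) Write $F(x)=x-G(x)$ with
$$G(x)=xx+\{x,x,x\}+G_4(x)+O_5.$$
Here $uv$ and $\{u,v,w\}$ are symmetric multilinear maps, $G_4$ is the quartic part, and $O_j$ means $O(\|x\|^j)$. Put
$$u=F'(x)^{-1}F(x),\qquad N=x-u,\qquad Y=\tfrac12(3G'(y)-G'(x)).$$
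Then $N=G(x)-G'(x)u=-xx+O_3$ and $3y-x=2N$. Hence, for bounded $h$,
$$Yh=-2(xx)h-\{x,x,h\}+O_3,\qquad(V-\tfrac12)h=-\tfrac13xh+O_2.$$

For $A=A_J$, the second substep is $z=x-\frac12u-\frac12(I-Y)^{-1}F(x)$. Equivalently,
$$(I-Y)z=\big[G(x)-\tfrac14G'(x)u-\tfrac34G'(y)u\big]-YN.$$
The quadrature rule with nodes $0,\frac23$ and weights $\frac14,\frac34$ is exact for quadratics on $[0,1]$. So the quadratic and cubic parts of $G$ contribute $NN+\{N,N,N\}$ to the bracket. The quartic part contributes $-G_4(x)/9+O_5$.

Also, $D_J(V)F'(x)^{-1}=(I-Y)^{-1}$. The differences $A-A_J$ and $D-D_J$ begin with $\theta(V-\frac12)^3$ and $\mu(V-\frac12)^2$. For general weights we therefore obtain
$$\begin{aligned}z&=-(xx)(xx)+\tfrac\theta{27}x(x(xx))-\{x,x,xx\}-\tfrac19G_4(x)+O_5,\\ \Gamma(x)&=2(xx)z-\tfrac\mu9x(xz)+\{x,x,z\}+O_7.\end{aligned}\tag{18}$$

Evaluate the leading terms in the model at $x=e$. The terms in each line are mutually orthogonal, since the children of their roots have different patterns of degrees. We have $\|vv\|^2=a_2\|v\|^4$ and $\|G_4(e)\|^2=a_4$. For $v\perp h$,
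$$\|vh\|^2=\tfrac12a_2\|v\|^2\|h\|^2,\qquad\|\{v,v,h\}\|^2=\tfrac13a_3\|v\|^4\|h\|^2.$$
The two lines of (18) now give the two factors in (17). □

**Remark 1.**

(a) Let $r<R$, and let $\varepsilon>0$ differ from all $e_n(r)$. By Theorem 2, the number of steps needed to reach the error $\varepsilon$ equals $\min\{n:e_n(r)<\varepsilon\}$ w.h.p. Thus iteration counts are also independent of the distribution.

(b) Theorem 2(c) asserts a loss of conditioning. It does not exclude that the iterates return to $x_*$ afterwards. The theorems do not cover starting points chosen with knowledge of $W$.

## 3. Numerical Examples.

We take quadratic systems, $\xi(t)=t^2$, so that $r_*^2=\frac12$. All values come from exact model formulas. In the model,
$$\langle uv,u'v'\rangle=\tfrac12\big(\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle v,u'\rangle\big).\tag{19}$$

**Example 3.1** For quadratic systems, $I-Y=F'(N)$ and Jarratt's step satisfies $F'(N)z=-NN$. It therefore equals two Newton steps.

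The Newton iterates satisfy $\bar x_{n+1}=\bar x_n(2\bar x_{n+1}-\bar x_n)$. The vector $\bar x_0$ is orthogonal to all later iterates, and by (19) this property passes from $\bar x_m$ to $\bar x_{m+1}$. Hence $q_n=\|\bar x_n\|^2$ satisfies
$$q_{n+1}=\frac{q_n^2}{1-2q_n}.$$
This sequence tends to zero if $q_0<\frac13$, and reaches $[\frac12,\infty)$ if $q_0>\frac13$. So Jarratt's method has $R=1/\sqrt3=0.577\ldots$

**Example 3.2** Consider (1) with $A=A_J$. Case I is $D=6V-2$, and Case II is $D=D_J$.

Let $x,N,z$ be the first three vectors of the Newton sequence, with squared norms $q_0=r^2,q_1,q_2$, and let $f=z-zz$. For $a\in\operatorname{span}(x,N)$ with $\|a\|<r_*$, put $u_a=F'(a)^{-1}f$, so that $u_a=f+2au_a$. Formula (19) gives
$$u_a\perp x,N,\qquad au_a\perp zz,\qquad\langle z,u_a\rangle=\frac{q_2}{1-2\langle N,a\rangle}.$$
With $\psi(t)=2t/(1-2t)$, it follows that
$$\Psi(a,b):=\langle u_a-f,u_b-f\rangle=q_2\,\psi(\langle a,b\rangle)\big(1+q_2+\psi(\langle N,a\rangle)+\psi(\langle N,b\rangle)\big).$$
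Let $m=(2x+N)/3$. The new iterate is $z-3u_m+2u_x$ in Case I and $z-u_N$ in Case II. Thus, respectively,
$$e_1^2=q_2^2+9\Psi(m,m)-12\Psi(m,x)+4\Psi(x,x),\qquad e_1^2=q_2^2+\Psi(N,N).$$

| $r^2$ | Jarratt | Case I | Case II |
|---|---|---|---|
| 0.270 | 0.0368 | 0.0537 | 0.0349 |
| 0.300 | 0.0920 | 0.2322 | 0.2139 |
| 0.315 | 0.1551 | 0.5358 | 0.6465 |

Table 1: limiting squared errors $e_1(r)^2$.

Lemma 1 holds in both cases with $\delta=\frac14$. Indeed, for any $x\in H$ with $\|x\|\le\frac14$, the Neumann series gives $\|N\|\le\|x\|/2$, $\|z\|\le\|x\|/12$ and $\|\Gamma(x)\|\le\frac{17}4\|z\|$.

In the first row of the table $e_1^2<\delta^2$, and in the last row both sixth order solvers have $e_1^2>r_*^2$. Hence, in both cases,
$$0.519<R<0.562.$$
The third substep therefore raises the order but strictly reduces the radius. The last row also shows that the restriction to small $r$ in Theorem 3(a) is needed.

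## 4. Conclusions.

For large random polynomial systems satisfying $(\mathcal A)$, the comparison of solvers of the form (I1)–(I3) reduces to a deterministic calculation. The limiting errors and the exact radius of well-conditioned convergence depend on the example only through the variances of its coefficients. In the sixth order family of [1], a scalar test can favour any value of $\theta$. Large random tests with quadratic terms, started near the solution, favour Jarratt's value $\theta=0$, and in the wider family (1) they favour $\theta=\mu=0$. Systems with dependent equations, and methods that use transposed Jacobians, are not covered by this analysis.
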